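# How Many Concepts Are Hard to Teach Without Feedback?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the optimal teaching times of the memoryless randomized learner without feedback can be distributed over a class of $N$ concepts. It is known that a single concept may need about $N^2/2$ rounds, while $N$ rounds always suffice with feedback.

First, for every $k\le N/2$ we construct a class in which $k$ concepts each need at least $(27/16-o(1))(N-k)$ rounds. Second, the $k$-th largest teaching time is shown to be $\Theta(N^2/k^2+N)$ in the worst case, so the average teaching time of every class is $O(N)$. Finally, we prove that the constant $27/16$ is optimal: for every fixed $\delta>0$, only $O(\sqrt N)$ concepts of a class can need more than $(27/16+\delta)N$ rounds.

## 1 Introduction

In the model of Balbach and Zeugmann [2, 3], a teacher presents examples of a target concept to a randomized learner. The memoryless learner keeps its hypothesis until an example contradicts it. It then guesses a concept that agrees with this one example. A teacher who sees the hypothesis can contradict it in every round, and so needs at most $N$ rounds in expectation for a class of $N$ concepts (see [4] for the theory with feedback).

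Without feedback, teaching can take much longer. For the class $\mathcal S_n$, consisting of $[1,n]$ and its subsets of size $n-1$, the optimal teaching time of $[1,n]$ is $1+n(n-1)/2$ [3, Fact 7]. However, every other concept of $\mathcal S_n$ is taught in one round. We ask how far this lower bound can be extended from one concept to many.

The corresponding question for the teaching dimension [6, 10] has a well-known answer. Kushilevitz *et al.* [8] proved that the average teaching dimension is $O(\sqrt N)$ and that this is tight. They also studied the distribution of its values. For averages over natural classes see, e.g., Lee *et al.* [9]. By cycling through a smallest teaching set, one obtains from [8] an average teaching time of $O(N^{3/2})$. We know of no better general bound in the literature.

Let $\mathcal E(N,k)$ be the supremum, over all classes of $N$ concepts, of the $k$-th largest optimal teaching time without feedback. We prove that $\mathcal E(N,k)=\Theta(N^2/k^2+N)$ for all $1\le k\le N$, and that for $N\to\infty$

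$$
\mathcal E(N,k)=\begin{cases}\left(\tfrac12+o(1)\right)N^2/k^2&\text{if } k=o(\sqrt N),\\[3pt] \left(\tfrac{27}{16}+o(1)\right)N&\text{if } k=\omega(\sqrt N)\text{ and }k=o(N).\end{cases}
$$

In the first range, disjoint copies of $\mathcal S_n$ are asymptotically extremal. The second range needs a new class and a lower bound valid for all infinite example sequences (Sect. 3). The construction also gives classes in which 40 percent of the concepts need more than $N$ rounds, the time in which uniform guessing hits the target.

The order of $\mathcal E(N,k)$ is determined in Sect. 4, and the sharp upper bound is proved in Sect. 5. Thus $27/16$ is a threshold. For every fixed $b<27/16$, linearly many concepts can need more than $bN$ rounds. For every fixed $b>27/16$, only $O(\sqrt N)$ can.

## 2 Preliminaries

### 2.1 Notations

Throughout, $X$ is a finite instance space and $\mathcal C\subseteq2^X$ is a class of $N$ concepts. We write $[a,b]=\{a,\dots,b\}$ and $(u)_+=\max\{u,0\}$. The indicator function of $S$ is $\mathbf 1_S$, and $\operatorname{avg}$ denotes the arithmetic mean.

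Once a target $c\in\mathcal C$ is fixed, we identify an instance with its example for $c$, which is *positive* if the instance belongs to $c$ and *negative* otherwise. The concepts $h\ne c$ are called *rivals*. An instance *contradicts* $h$ if it lies in the symmetric difference $c\triangle h$; otherwise $h$ is *consistent* with it. The *teaching dimension* of $c$ is the least number of instances that together contradict all rivals.

*Flipping* an instance means reversing its membership in every concept. This changes no symmetric difference, and hence no teaching time.

### 2.2 The Teaching Model

We use the model of [3]. A teacher for $c$ is a sequence $z_1,z_2,\dots$ of examples for $c$. In round $1$, and in every round $t$ in which $z_t$ contradicts its hypothesis, the learner draws a new hypothesis uniformly from the concepts consistent with $z_t$. In all other rounds it keeps its hypothesis.

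Let $R_t$ be the probability that the hypothesis after round $t$ is not $c$, with $R_0=1$. The teaching time is $\sum_{t\ge0}R_t$, and $E(c,\mathcal C)$ is its infimum over all teachers. Upper bounds may be proved with random example sequences, since some realization is at least as good as the expectation.

Put $a_s=R_{s-1}-R_s$, and let $n(s,t)$ be the number of rivals consistent with all of $z_s,\dots,z_t$.

**Lemma 1.** *For all $t\ge1$ we have $R_t=\sum_{s=1}^ta_s\,n(s,t)$. Hence the teaching time is*

$$1+\sum_{s\ge1}a_s\sum_{t\ge s}n(s,t).\tag{1}$$

*Proof.* The target is drawn in round $s$ with probability $a_s$. Every rival consistent with $z_s$ is drawn in that round with the same probability. Such a rival is kept through round $t$ iff it is consistent with $z_{s+1},\dots,z_t$. Now sum over the round of the last draw. □

For a teacher with finite teaching time, $\sum_sa_s=1$. If $c$ has teaching dimension $d$, then any $j$ examples leave at least $d-j$ rivals. So (1) gives

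$$E(c,\mathcal C)\ge1+d(d-1)/2.\tag{2}$$

## 3 Classes with Many Hard Concepts

Our targets are singletons, and there are two further kinds of concepts. The *full* concepts are consistent with the positive example and must be contradicted by negative ones. Most *sparse* concepts are contradicted by the positive example. The few that survive it are removed only by many negative examples. Thus positive and negative examples compete for the teacher's time.

Let $1\le k\le N/2$. All $o(1)$ terms in this section refer to $N\to\infty$ and are uniform in $k$. Put

$$M=N-k,\quad M_1=\lceil3M/4\rceil,\quad M_2=M-M_1,\quad\varepsilon=N^{-1/6},\quad m=\lceil\varepsilon^{-1}\ln(1/\varepsilon)\rceil .$$

**Lemma 2.** *For large $N$ there are $M_1$ distinct subsets of $[1,N]$, each of size at least two, such that:*

*(a) every point lies in at most $2\varepsilon M_1$ of them;*

*(b) for all $j\ge 0$, all points $x$, and all sets $Y\not\ni x$ of at most $j$ points, at least $\varepsilon M_1((1-\varepsilon)^j-\varepsilon)$ of them contain $x$ and miss $Y$.*

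*Proof.* Put each point into each set independently with probability $\varepsilon$. Condition (b) is trivial for $j\ge m$. This leaves $\exp(O(m\log N))=\exp(O(N^{1/6}\log^2N))$ conditions in (a) and (b). Each concerns a binomial variable with $M_1$ trials and allows a deviation of at least $\varepsilon^2M_1$ from its mean. By Hoeffding's inequality [7], each fails with probability at most $\exp(-2\varepsilon^4M_1)=\exp(-\Omega(N^{1/3}))$. The probability that two sets coincide, or that one has fewer than two points, is $\exp(-\Omega(\varepsilon N))$. □

These sets are the sparse concepts. The class $\mathcal C_{N,k}$ consists of them, the singletons $\{1\},\dots,\{k\}$, and $M_2$ full concepts. Each full concept consists of $[1,N]$ and one dummy instance of its own.

We need an inequality for quadratic forms. Its proof writes a convex kernel as a sum of triangular ones, as in Pólya's criterion for characteristic functions.

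**Lemma 3.** *Let $\kappa\colon\{0,1,\dots\}\to[0,\infty)$ be convex with $\kappa(j)=0$ for $j\ge m$, and let $\Lambda=\sum_{j\in\mathbb Z}\kappa(|j|)$. For finitely many reals $w_B$ with sum $W$ and integers $y_B\in[0,L]$,*

$$\sum_{B,B'}w_Bw_{B'}\,\kappa(|y_B-y_{B'}|)\ge\frac{\Lambda W^2}{L+m}.$$

*Proof.* We have $\kappa(j)=\sum_{i=1}^m\theta_i\,(i-j)_+$ with $\theta_i=\kappa(i-1)-2\kappa(i)+\kappa(i+1)\ge0$. So it suffices to treat $\kappa(j)=(i-j)_+$, for which $\Lambda=i^2$.

In this case the left side equals $\sum_I\big(\sum_{B:\,y_B\in I}w_B\big)^2$, where $I$ ranges over the $L+i$ intervals of $i$ consecutive integers that meet $[0,L]$. The inner sums add up to $iW$, and the Cauchy–Schwarz inequality finishes the proof. □

**Theorem 4.** *Let $1\le k\le N/2$. Each of the $k$ singletons $c\in\mathcal C_{N,k}$ satisfies*

$$E(c,\mathcal C_{N,k})\ge\left(\tfrac{27}{16}-o(1)\right)(N-k).$$

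*Proof.* Fix $c=\{x\}$ and any teacher. Put $H=\lceil\sqrt N\rceil$ and $\ell=\lceil\varepsilon^{-1/2}\rceil$. Consider any window of rounds $t_0+1,\dots,t_0+H$, and let $P$ of them give the positive example $x$. We bound the progress $W=R_{t_0}-R_{t_0+H}$.

Cut the window into blocks. Each positive round is a block. Each maximal run of negative rounds is cut into blocks of length $\ell$, the last possibly shorter. There are at most $P'=P+1+H/\ell$ blocks of either sign. For a block $B$, let $t_B$ be its last round, let $w_B=\sum_{s\in B}a_s$, and let $y_B\in[0,H-P]$ be the number of negative rounds of the window up to and including $t_B$. Note that $\sum_Bw_B=W$.

A positive block is consistent with the $f_+=M_2$ full concepts. By (a), a negative block is consistent with at least $f_-=M_1(1-2\varepsilon(\ell+1))$ sparse concepts *not containing* $x$. Let $f_B$ be $f_+$ or $f_-$ according to the sign of $B$.

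Next, let $B'\le B$ in the order of time, and let $s\in B'$. The rounds $s,\dots,t_B$ include at most $y_B-y_{B'}+\ell$ negative ones. By (b), they are consistent with at least $\kappa(y_B-y_{B'})$ sparse concepts *containing* $x$, where

$$\kappa(j)=\varepsilon M_1\big((1-\varepsilon)^{j+\ell}-\varepsilon\big)_+ .$$

Lemma 1 therefore gives, for every block $B$,

$$R_{t_0}\ge R_{t_B}\ge f_Bw_B+\sum_{B'\le B}w_{B'}\,\kappa(y_B-y_{B'}).$$

Multiplying by $w_B$ and summing, we obtain

$$R_{t_0}W\ge\sum_Bf_Bw_B^2+\frac12\sum_{B,B'}w_Bw_{B'}\,\kappa(|y_B-y_{B'}|).\tag{3}$$

By Cauchy–Schwarz, the first sum is at least $W^2/\sum_Bf_B^{-1}\ge FW^2/P'$, where

$$F=(f_+^{-1}+f_-^{-1})^{-1}=\left(\tfrac3{16}-o(1)\right)M .$$

Lemma 3 applies to the second sum, with

$$\Lambda\ge2\varepsilon M_1\sum_{j=1}^m\big((1-\varepsilon)^{j+\ell}-\varepsilon\big)=\left(\tfrac32-o(1)\right)M .$$

Since $P'+(H-P+m)=(1+o(1))H$, one more use of Cauchy–Schwarz turns (3) into

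$$R_{t_0}W\ge W^2\left(\frac F{P'}+\frac{\Lambda/2}{H-P+m}\right)\ge W^2\,\frac{\big(\sqrt F+\sqrt{\Lambda/2}\big)^2}{(1+o(1))H}.$$

Now $\big(\sqrt{3/16}+\sqrt{3/4}\big)^2=27/16$. Hence $W\le\xi R_{t_0}$ for some $\xi=(16/27+o(1))H/M$ that depends neither on the teacher nor on the window. It follows that $R_{jH}\ge(1-\xi)^j$ for all $j$, and so

$$\sum_{t\ge0}R_t\ge H\sum_{j\ge1}(1-\xi)^j=\frac H\xi-H=\left(\tfrac{27}{16}-o(1)\right)M.\qquad\square$$

## 4 The Order of the $k$-th Largest Teaching Time

We now turn to upper bounds. For a target $c$ and a function $w\colon\mathcal C\to[0,\infty)$ define

$$\|w\|_c=\min_p\Bigg(\sum_{h\ne c}\frac{w(h)^2}{p(c\triangle h)}\Bigg)^{1/2},$$

where $p$ ranges over the probability distributions on $X$, and $0/0=0$. The minimum exists by compactness and lower semicontinuity. Thus $\|\mathbf 1_S\|_c^2$ is the least total expected waiting time for contradicting the rivals in $S$ by independent, identically distributed examples. Sums of this form underlie the square-root rule of broadcast scheduling [1].

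Clearly, $\|\cdot\|_c$ is monotone and homogeneous. It is also subadditive: mix the optimal distributions for $w_1,w_2$ in the ratio $\|w_1\|_c:\|w_2\|_c$ and use $(u+v)^2/(p+q)\le u^2/p+v^2/q$. In particular, it is convex. A uniform distribution shows that

$$\|\mathbf 1_S\|_c\le\sqrt{d\,|S|}\quad\text{if $d$ instances together contradict all rivals in }S.\tag{4}$$

Applied to single rivals, this gives $\|w\|_c\le\sum_hw(h)$.

We shall use a weighted form of the min-wise hashing of Broder *et al.* [5]. Given a distribution $\mu$ on $X$, draw an infinite independent sequence from $\mu$. The *key* of a concept $h$ with $\mu(h)>0$ is the first drawn instance that lies in $h$. Concepts with equal keys form a *$\mu$-cell*. If $\mu(c)>0$, then $h$ lies in the cell of $c$ with probability

$$J_c(h)=\frac{\mu(c\cap h)}{\mu(c\cup h)}.$$

The next lemma says that all targets together become cheap if each concept may be excused, fractionally, as a rival of one target.

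**Lemma 5.** *Let $\mathcal T\subseteq G\subseteq\mathcal C$. There are functions $e_c\colon\mathcal C\to[0,1]$, $c\in\mathcal T$, with*

$$\sum_{c\in\mathcal T}e_c\le\mathbf 1_G\qquad\text{and}\qquad\sum_{c\in\mathcal T}\|\mathbf 1_G-e_c\|_c\le10\,|\mathcal T|\sqrt{|G|}.$$

*Proof.* We use induction on $|G|$. If $|\mathcal T|\le1$, take $e_c=\mathbf 1_G$. Otherwise, flip instances so that each lies in at most $|G|/2$ members of $G$. Let $\mathcal T^+=\mathcal T\setminus\{\emptyset\}$ and choose $x_c\in c$ for every $c\in\mathcal T^+$. Let $\mu$ be the distribution of $x_c$ for a uniformly random $c\in\mathcal T^+$. Since $\Pr_c[x_c\in h]=\mu(h)$,

$$\operatorname*{avg}_{c\in\mathcal T^+}\ \sum_{h\in G:\,x_c\in h}\frac1{\mu(h)}\le|G|.\tag{5}$$

Form the $\mu$-cells within $G$, and let $G(c)$ be the cell of $c$. Every cell has at most $|G|/2$ members. Apply the induction hypothesis to each cell and the targets in it. This yields random functions $e'_c$ for $c\in\mathcal T^+$. If $\emptyset\in\mathcal T$, let $e'_\emptyset$ be the indicator of $G\setminus\bigcup_{c\in\mathcal T^+}G(c)$. Put $e_c=\mathbb E\,e'_c$. Then $\sum_ce_c\le\mathbf 1_G$.

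Let $c\in\mathcal T^+$, and set $J_c=0$ outside $G$. We have

$$\mathbf 1_G-e_c=(\mathbf 1_G-J_c)+\mathbb E\big[\mathbf 1_{G(c)}-e'_c\big].$$

By convexity and induction, the norms of the second terms sum to at most $10|\mathcal T|\sqrt{|G|/2}$.

Split the first term according to whether $x_c\in h$. The part with $x_c\notin h$ has norm at most $\sqrt{|G|}$ by (4). For the other part take $p=\mu$. Since $1-J_c(h)=\mu(c\triangle h)/\mu(c\cup h)$,

$$\frac{(1-J_c(h))^2}{\mu(c\triangle h)}=\frac{\mu(c\triangle h)}{\mu(c\cup h)^2}\le\frac1{\mu(h)} .$$

By (5) and Jensen's inequality, this part has average norm at most $\sqrt{|G|}$.

Finally, for the target $\emptyset$, each cell is contradicted by its key. So $\|\mathbf 1_G-e_\emptyset\|_\emptyset\le|\mathcal T|\sqrt{|G|/2}$. Altogether we get at most $(2+11/\sqrt2)\,|\mathcal T|\sqrt{|G|}$, and $2+11/\sqrt2<10$. □

**Corollary 6.** *Let a nonempty set $\mathcal T$ be covered by pairwise disjoint subsets of $\mathcal C$, and let $G(c)$ be the one containing $c$. Then*

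$$\operatorname*{avg}_{c\in\mathcal T}\|\mathbf 1_{G(c)}\|_c\le\frac N{|\mathcal T|}+10\sqrt{\operatorname*{avg}_{c\in\mathcal T}|G(c)|}\,.$$

*Proof.* Apply Lemma 5 to each subset. Then use $\sum_c\|e_c\|_c\le\sum_{c,h}e_c(h)\le N$ and Jensen's inequality. □

**Theorem 7.** *For all $1\le k\le N$ we have $\mathcal E(N,k)=\Theta(N^2/k^2+N)$, with absolute constants. If $k=o(\sqrt N)$, then $\mathcal E(N,k)=(1/2+o(1))N^2/k^2$.*

*Proof.* Let $\mathcal T$ consist of $k$ hardest concepts of $\mathcal C$, and apply Lemma 5 with $G=\mathcal C$. For $0<\tau<1$ put $S_c=\{h\ne c\mid e_c(h)>1-\tau\}$, $m_c=|S_c|$, and $Z_c=\|\mathbf 1_{\mathcal C\setminus S_c}\|_c$. Then

$$\sum_cm_c\le\frac N{1-\tau},\qquad Z_c\le\frac{\|\mathbf 1_{\mathcal C}-e_c\|_c}\tau .$$

Make a cyclic list with one contradicting example for each member of $S_c$. In each round, with probability $1-\eta$, the teacher gives the next example of the list (any example if the list is empty). Otherwise it samples from a distribution attaining $Z_c$.

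Whatever has happened up to round $s$, the $j$-th next entry of the list is given after an expected $j/(1-\eta)$ further rounds. So (1) yields

$$E(c,\mathcal C)\le1+\frac{m_c(m_c+1)}{2(1-\eta)}+\frac{Z_c^2}\eta .$$

Taking the infimum over $0<\eta<1$ gives $\sqrt{E(c,\mathcal C)-1}\le1+m_c/\sqrt2+Z_c$. Averaging over $\mathcal T$, we conclude

$$\sqrt{\mathcal E(N,k)-1}\le1+\frac N{\sqrt2\,(1-\tau)k}+\frac{10\sqrt N}\tau .$$

The two upper bounds follow with $\tau=1/2$ and $\tau=(k/\sqrt N)^{1/2}$, respectively.

For the lower bounds, first let $k\le N/3$ and $n=\lfloor N/k\rfloor-1$. Take $k$ copies of $\mathcal S_n$ on disjoint instance sets, and pad the class to size $N$ with singletons on new instances. Then $k$ concepts have teaching dimension at least $n$, and (2) gives $\mathcal E(N,k)\ge1+n(n-1)/2$.

Second, for $N\ge2$ take the $N$ cyclic intervals of length $\lfloor N/2\rfloor$ in $\mathbb Z_N$. Every example is consistent with at least $\lfloor N/2\rfloor$ concepts. Hence (1) gives $\mathcal E(N,k)\ge\lfloor N/2\rfloor$ for all $k$. □

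Summing over $k$ yields the following.

**Corollary 8.** *Every class of $N$ concepts satisfies $\operatorname{avg}_{c\in\mathcal C}E(c,\mathcal C)=O(N)$.*

By (2) and Jensen's inequality, this implies the $O(\sqrt N)$ bound of [8] on the average teaching dimension.

## 5 Optimality of the Constant 27/16

We first analyze teachers that repeat three phases, and then show that every large set of targets contains one for which such a teacher is fast.

### 5.1 Teachers with Three Phases

The following lemma bounds the teaching time without knowledge of the probabilities $a_s$.

**Lemma 9.** *Let $K(s,t)\ge0$ be defined for integers $s\le t$ and be nondecreasing in $s$. Assume that $K(s+3,t+3)=K(s,t)$, $K(t,t)>0$, and $\sum_{s\le t}K(s,t)<\infty$. Suppose that a random teacher for $c$ satisfies*

$$\mathbb E[n(s,t)\mid z_1,\dots,z_s]\le K(s,t)\qquad(1\le s\le t).$$

*Then, for every nonnegative sequence $(w_s)_{s\in\mathbb Z}$ of period three with $w_1+w_2+w_3=1$,*

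$$E(c,\mathcal C)\le3+3\max_t\sum_{s\le t}w_sK(s,t).$$

*Proof.* Consider the Markov chain on $\mathbb Z$ that jumps from $t$ to $u<t$ with probability $(K(u+1,t)-K(u,t))/K(t,t)$. Its projection modulo $3$ has a stationary distribution. Dividing it by $K(t,t)$ and rescaling, we get a nonnegative sequence $(b_t)$ of period three with $b_1+b_2+b_3=1$ and

$$K(u,u)\,b_u=\sum_{t>u}\big(K(u+1,t)-K(u,t)\big)b_t\qquad\text{for all }u .$$

This says that $v=\sum_{t\ge s}K(s,t)b_t$ does not depend on $s$. By periodicity,

$$v=\sum_{s=1}^3w_s\sum_{t\ge s}K(s,t)b_t=\sum_{t=1}^3b_t\sum_{s\le t}w_sK(s,t)\le\max_t\sum_{s\le t}w_sK(s,t).$$

Since $a_s$ is determined by $z_1,\dots,z_s$, Lemma 1 gives $\mathbb E\sum_{t\ge1}b_tR_t\le v\,\mathbb E\sum_sa_s\le v$. As $R_t$ is nonincreasing,

$$\sum_{t\ge0}R_t\le3+3\sum_{j\ge1}R_{3j}\le3+3\sum_{t\ge1}b_tR_t.\qquad\square$$

**Definition 10.** A *plan* for $c$ consists of an instance $x$, a distribution $\nu$ on $X$, and a subset $S$ of the set $V$ of rivals consistent with $x$. Let $Q$ be the largest number of rivals consistent with a single instance in the support of $\nu$. The two *costs* of the plan are

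$$Y=\frac{Q+|V|}8+\sum_{h\in V\setminus S}\frac1{\nu(c\triangle h)},\qquad Z=\|\mathbf 1_S\|_c .$$

**Lemma 11.** *For every plan for $c$ and every $0<\eta<1$,*

$$E(c,\mathcal C)\le3+\eta N+\frac{3Y}{2(1-\eta)}+\frac{3Z^2}\eta .$$

*Proof.* We may assume $Y<\infty$ and $V\ne\emptyset$, since $V=\emptyset$ implies $E(c,\mathcal C)=1$. Let $p$ attain $Z$. The rounds have phases $1,2,3$ according to their residues modulo $3$. In phase 1 the teacher gives $x$. In phase 2 it samples from $\nu$, and in phase 3 from $(1-\eta)\nu+\eta p$. All samples are independent.

For a rival $h$ put $q_h=1-(1-\eta)\nu(c\triangle h)$. This bounds the probability that $h$ is consistent with a round of phase 2 or 3. We have $\sum_{h\ne c}q_h\le Q':=Q+\eta N$.

We define $K=K_0+K_1$ as follows.

- Each $h\in S$ contributes $(1-\eta\,p(c\triangle h))^i$ to $K_0(s,t)$, where $i$ counts the rounds of phase 3 in $[s+1,t]$.
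- Each rival $h\notin S$ contributes $q_h^{\,j}$ to $K_1(s,t)$, where $j$ counts the rounds of phase 2 or 3 in $[s+1,t]$. It contributes $0$ instead if $h\notin V$ and $[s,t]$ contains a round of phase 1.
- As an exception, $K_1(t,t)=Q'$ if $t$ has phase 2.

The exceptional value is at least $n(t,t)$ and at least $K_1(t-1,t)$. So $K$ satisfies the assumptions of Lemma 9. For any admissible $(w_s)$, summing geometric series gives $\sum_{s\le t}w_sK_0(s,t)\le Z^2/\eta$.

We take $w_3=0$. With sums over $h\in V\setminus S$, put

$$A=\sum\frac1{1-q_h^2},\qquad B=\sum\frac{q_h}{1-q_h^2},\qquad D=Q'+\sum\frac{q_h^2}{1-q_h^2}.$$

Then $\sum_{s\le t}w_sK_1(s,t)$ equals $w_1A+w_2B$ if $t$ has phase 1, and $w_1B+w_2D$ if $t$ has phase 2. If $t$ has phase 3, it is at most

$$w_1\sum\frac{q_h^2}{1-q_h^2}+w_2\Big(Q'+\sum\frac{q_h^3}{1-q_h^2}\Big)\le w_1B+w_2D .$$

Clearly $B\le A$. Also $B\le D$, because $\sum q_h/(1+q_h)\le Q'$. Hence we can choose $w_1,w_2\ge0$ with sum $1$ such that $w_1A+w_2B=w_1B+w_2D=:v$. For every real $u$,

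$$Au^2+2Bu(1-u)+D(1-u)^2=v+(A-2B+D)(u-w_1)^2\ge v .$$

Take $u=3/4$. For $0\le q<1$, the inequality $(3+q)^2/(1-q^2)\le1+8/(1-q)$ holds, since it is equivalent to $q^2\le q$. Therefore

$$v\le\frac1{16}\Big(Q'+\sum\frac{(3+q_h)^2}{1-q_h^2}\Big)\le\frac{Q'+|V|}{16}+\sum\frac1{2(1-\eta)\,\nu(c\triangle h)} .$$

Lemma 9 gives $E(c,\mathcal C)\le3+3v+3Z^2/\eta$, which proves the claim. □

### 5.2 Finding a Suitable Target

Since $\frac32\cdot\frac98=\frac{27}{16}$, it remains to find plans with $Y$ at most about $9N/8$ and with $Z$ small.

**Lemma 12.** *Let $1/\eta\ge8$ be an integer. There is a $\lambda$, depending only on $\eta$, such that every $\mathcal T\subseteq\mathcal C$ with $|\mathcal T|\ge\lambda\sqrt N$ has a nonempty subset $\mathcal U$ whose members have plans with*

$$\operatorname*{avg}_{c\in\mathcal U}Y_c\le\left(\tfrac98+3\eta\right)N,\qquad\operatorname*{avg}_{c\in\mathcal U}Z_c\le\eta^2\sqrt N .$$

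*Proof.* Put $\gamma=\eta^7/1000$. We take $\lambda$ large in terms of $\eta$, and use that $|\mathcal T|\ge\lambda$. The *degree* of an instance is the number of concepts of $\mathcal C$ containing it. We observe:

(∗) If $x\in c$, $\nu(c)=0$, and the degrees of $x$ and of all instances in the support of $\nu$ differ by at most $\eta N$, then $Q+|V|\le(1+\eta)N$.

**Case 1.** There is a $\mathcal T'\subseteq\mathcal T$ with $|\mathcal T'|\ge\gamma|\mathcal T|$ such that, after suitable flips, every instance lies in at most $\gamma|\mathcal T'|$ members of $\mathcal T'$.

Choose $x_c\in c$ for each nonempty $c\in\mathcal T'$. By the pigeonhole principle, there is a set $\mathcal U$ of at least $\eta|\mathcal T'|/2$ such concepts for which the degrees of the $x_c$ differ by at most $\eta N$. Every instance lies in at most a fraction $\gamma'=2\gamma/\eta=\eta^6/500$ of $\mathcal U$. All averages in this case are over $c\in\mathcal U$.

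Let $\mu$ be the distribution of $x_c$ for a uniformly random $c\in\mathcal U$. Define the overlap $O_c(h)=\mu(c\cap h)/\mu(h)$, with $0/0=0$. By the preceding bound on fractions,

$$\operatorname{avg}\mu(c)\le\gamma',\qquad\operatorname{avg}\sum_{h\in\mathcal C}O_c(h)\le\gamma'N.\tag{6}$$

The plan for $c$ uses $x_c$, the set $S_c=\{h\in V_c\mid O_c(h)>\eta\}$, and $\nu_c=\mu(\,\cdot\mid X\setminus c)$. If $\mu(c)=1$, then $S_c=V_c$, and we let $\nu_c$ be arbitrary.

For $h\in V_c\setminus S_c$ we have $\nu_c(c\triangle h)\ge\mu(h\setminus c)\ge(1-\eta)\mu(h)$. As in (5), the sums in $Y_c$ therefore have average at most $N/(1-\eta)\le(1+2\eta)N$. Observation (∗) applies unless $\mu(c)=1$. By (6), this exception concerns at most a fraction $\gamma'\le\eta$ of $\mathcal U$, and always $Q_c+|V_c|\le2N$. Hence $\operatorname{avg}Y_c\le\frac98(1+2\eta)N$, which suffices.

To bound $Z_c$, use $\mathbf 1_{S_c}\le O_c/\eta$ and $J_c\le O_c$. The $\mu$-cell of $c$ in $\mathcal C$ has expected indicator $J_c$ and expected size $\sum_hJ_c(h)$. So convexity, Corollary 6, Jensen's inequality and (6) give

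$$\operatorname{avg}\|J_c\|_c\le N/|\mathcal U|+10\sqrt{\gamma'N}.$$

With $p=\mu(\,\cdot\mid c)$, we have

$$O_c(h)-J_c(h)=O_c(h)\,\frac{\mu(c\setminus h)}{\mu(c\cup h)}\le O_c(h)\,p(c\triangle h).$$

Thus $\|O_c-J_c\|_c^2\le\sum_hO_c(h)$, and by (6) this norm has average at most $\sqrt{\gamma'N}$. Altogether,

$$\operatorname{avg}Z_c\le\frac{N/|\mathcal U|+11\sqrt{\gamma'N}}\eta\le\eta^2\sqrt N .$$

Here we used $11\sqrt{\gamma'}\le\eta^3/2$ and $|\mathcal U|\ge\eta\gamma\lambda\sqrt N/2$ with $\lambda$ large.

**Case 2.** There is no such $\mathcal T'$.

Then every subset of $\mathcal T$ of size at least $\gamma|\mathcal T|$ is split by some instance into two parts, each containing more than a fraction $\gamma$ of it. Split repeatedly until all parts have size below $\gamma|\mathcal T|$. Each leaf of the resulting decision tree holds more than $\gamma^2|\mathcal T|$ targets, so the depth is at most $\gamma^{-2}$.

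The tree partitions all of $\mathcal C$. Let $G(c)$ be the part containing $c$. Then $\operatorname{avg}_{c\in\mathcal T}|G(c)|\le\gamma N$. For large $\lambda$, Corollary 6 bounds the average of $\|\mathbf 1_{G(c)}\|_c$ by $\eta^2\sqrt N/4$. So this norm is at most $\eta^2\sqrt N/2$ for at least half of the targets, which we call *good*. The instances on the path of $c$ together contradict all concepts outside $G(c)$. By (4), every good $c$ and every $S\subseteq\mathcal C$ satisfy

$$\|\mathbf 1_S\|_c\le\tfrac12\eta^2\sqrt N+\sqrt{|S|}/\gamma.\tag{7}$$

Fix an integer $r$ with $\sqrt{2/(\eta\sqrt r)}\le\gamma\eta^2/2$. Starting from the set of good targets, repeat the following step for $i=1,2,\dots$. Choose an instance $x_i$ that splits the current set into two nonempty parts, and flip it so that it lies in at most half of the members. Choose a member $c_i\ni x_i$, and continue with the members not containing $x_i$.

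For large $\lambda$, this can be done $2^r/\eta$ times, and the instances chosen are distinct. By the pigeonhole principle, we may pass to a subsequence, renumbered $1,\dots,2^r$, in which the degrees of the $x_i$ differ by at most $\eta N$. It satisfies $x_i\in c_i$, and $x_j\notin c_i$ for $j<i$.

Next comes a standard energy increment argument. For a dyadic interval $I\subseteq[1,2^r]$, let $d_I(h)$ be the fraction of $i\in I$ with $x_i\in h$. Let $I'$ and $I''$ be the first and second halves of $I$. For fixed $h$, the mean of $d_I(h)^2$ over the intervals of one level increases, on passing to the next level, by the mean of $(d_{I'}(h)-d_{I''}(h))^2/4$. The total increase over the $r$ levels is at most $1/4$. Summing over $h$, we find an interval $I$ with $\sum_h(d_{I'}(h)-d_{I''}(h))^2\le N/r$. By Cauchy–Schwarz,

$$\sum_{h\in\mathcal C}|d_{I'}(h)-d_{I''}(h)|\le N/\sqrt r.\tag{8}$$

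Let $\mathcal U=\{c_i\mid i\in I''\}$ and $\mathcal B=\{h\mid d_{I''}(h)>(1+\eta)d_{I'}(h)\}$. The plan for $c=c_i$ uses $x_i$, the uniform distribution $\nu$ on $\{x_j\mid j\in I'\}$, and $S_c=V_c\cap\mathcal B$.

We have $\nu(c)=0$, and so $\nu(c\triangle h)=d_{I'}(h)$. A concept $h$ lies in $V_c$ for at most a fraction $d_{I''}(h)$ of the $c\in\mathcal U$. Thus each $h\notin\mathcal B$ contributes at most $1+\eta$ to the average of the sums in $Y_c$. Together with (∗), this gives $\operatorname{avg}_{c\in\mathcal U}Y_c\le\frac98(1+\eta)N$.

For $h\in\mathcal B$ we have $d_{I''}(h)\le(2/\eta)(d_{I''}(h)-d_{I'}(h))$. By (8), $\operatorname{avg}_{c\in\mathcal U}|S_c|\le2N/(\eta\sqrt r)$. Now (7), Jensen's inequality and the choice of $r$ give $\operatorname{avg}_{c\in\mathcal U}Z_c\le\eta^2\sqrt N$. □

We can now show that the constant in Theorem 4 cannot be raised.

**Theorem 13.** *For every $\delta>0$ there is a $\lambda$ such that every class $\mathcal C$ of $N$ concepts has fewer than $\lambda\sqrt N$ concepts $c$ with $E(c,\mathcal C)>(27/16+\delta)N$.*

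*Proof.* Let $1/\eta\ge8$ be an integer, and take $\lambda\ge3/\eta$ as in Lemma 12. Suppose that the set $\mathcal T$ of these concepts has size at least $\lambda\sqrt N$. Then $N\ge\lambda$, and so $3\le\eta N$. By Lemma 12, some $c\in\mathcal T$ has a plan with

$$Y+Z\sqrt N/\eta\le\left(\tfrac98+4\eta\right)N .$$

In particular, $Y\le(9/8+4\eta)N$ and $Z\le2\eta\sqrt N$. Lemma 11 gives

$$E(c,\mathcal C)\le\left(\frac{3\,(9/8+4\eta)}{2(1-\eta)}+14\eta\right)N .$$

The factor tends to $27/16$ as $\eta\to0$. If $\eta$ is small enough in terms of $\delta$, this contradicts $c\in\mathcal T$. □

Theorems 4 and 13 together give our last result.

**Corollary 14.** *If $k=\omega(\sqrt N)$ and $k=o(N)$, then $\mathcal E(N,k)=(27/16+o(1))N$.*

**Conclusion.** For the memoryless learner without feedback, we determined the order of the worst-case $k$-th largest teaching time for every $k$. We also found its leading constant for $k=o(\sqrt N)$ and for $k$ between $\omega(\sqrt N)$ and $o(N)$. The leading constants for $k=\Theta(\sqrt N)$, for $k=\Theta(N)$, and for the average teaching time remain open. So does the threshold for learners that remember more than one example.
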